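# Worst-Case Prediction Error of Misspecified Gaussian Process Models over All Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for a misspecified Gaussian process model depend on the position of the training inputs, which can rarely be chosen in control. We ask how large the mean square prediction error can be over all sets of $m$ noisy measurements. For a Matérn model of smoothness $\hat\nu\ge1/2$, a true process of smoothness $\nu<\hat\nu$ and any input dimension $d\ge2$, the answer is $m^{(\hat\nu-\nu)/\max\{1,\hat\nu\}}$. This order is exact up to constants, and up to logarithms in two borderline cases. For $\hat\nu<1$, the proof shows that the posterior covariance is Lipschitz continuous uniformly over all training sets. We also determine which Matérn models with several inputs tolerate a slightly rougher process on every training set: exactly those with $d=2$ and $\hat\nu<1/2$.

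## I. Introduction

Gaussian process (GP) models [1] are popular in learning-based control because their predicted variance can serve as an uncertainty description in a robust design. This use presupposes a correct covariance function. Beckers, Umlauft and Hirche [2] therefore bound the mean square prediction error (MSPE) when the true covariance function is only known to lie in a set of candidates, such as Matérn functions of different smoothness. Their bound is computed from the prediction weights of a given training set. It does not say what can be guaranteed before the inputs are known.

Later bounds cover unknown lengthscales [3] and small perturbations of the covariance function [4]. A model that is rougher than the true process is safe for all inputs [5]. For a model that is too smooth, the known estimates need evenly spread inputs. Building on [6], Tuo and Wang [7] obtain a noise-free bound with the factor $\varrho^{\hat\nu-\nu}$, where the mesh ratio $\varrho$ is the fill distance divided by the separation radius. Results with noise also involve the mesh ratio or assume it to be bounded [8], [9]. A trajectory that revisits a state makes this ratio arbitrarily large. To our knowledge, the worst case over all inputs has not been determined.

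This paper determines its order for $d\ge2$ and $\hat\nu\ge1/2$. The exponent does not depend on $d$, and it changes its form at $\hat\nu=1$. Above this value, a small cluster of inputs attains an elementary upper bound. Below it, the elementary bound is not sharp, and we improve it through a Lipschitz estimate for the posterior covariance. The closest earlier result is due to Mayboroda and Maz'ya [10], whose gradient bound for polyharmonic equations in arbitrary domains corresponds to $\hat\nu=1/2$ and odd $d$. We use their principle of weighted positivity, but establish it through Schur products, for all $\hat\nu\in[1/2,1)$ and all dimensions.

**Notation:** The Fourier transform is $\mathcal F$, and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The operator $\Lambda^a$ has the symbol $\langle\omega\rangle^a$, and $\|g\|_a=\|\Lambda^ag\|_{L^2}$ is the norm of $H^a(\mathbb R^d)$. Measures are real and finitely supported. We write $\mu(g)=\int g\,d\mu$. For a kernel $M$, we put $M\mu=\int M(\cdot,z)\,d\mu(z)$ and $M[\mu]=\mu(M\mu)$, and $M\succeq0$ means that $M$ is positive semidefinite. A smooth cutoff $\chi$ is fixed, with support in $|y|<1$ and $\chi=1$ on $|y|\le1/2$, and $\chi_r=\chi(\cdot/r)$. Constants in $\lesssim$ and $\asymp$ never depend on the training set, its size or the test point.

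## II. Preliminaries and Problem Setting

### A. Gaussian Process Models

Independent outputs contribute additively to the MSPE, so we consider one output. The model has mean zero, noise variance $\sigma^2>0$ and a Matérn covariance function $\hat k$ with fixed hyperparameters. After rescaling the inputs and the output,
$$\hat k(0)=1,\qquad \mathcal F\hat k=c\,\langle\omega\rangle^{-2s},\qquad s=\hat\nu+d/2 .$$
For inputs $X=(x_1,\dots,x_m)$, which may repeat, and a test point $x$, let
$$\hat K=[\hat k(x_i-x_j)]_{i,j}+\sigma^2I,\qquad h=\hat K^{-1}[\hat k(x-x_j)]_j,\qquad L=\delta_x-\sum_jh_j\delta_{x_j}.$$
The mean prediction combines the measurements with the weights $h$. The function $u=\hat k*L$ is the posterior covariance with $x$, so $|u|\le1$. The predicted variance is $\hat v=u(x)$. The definition of $h$ gives
$$u(x_j)=\sigma^2h_j,\qquad \hat v=\hat k[L]+\sigma^2|h|^2\le1 .\tag{1}$$

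Two standard facts are used below.

(F1) Away from the origin, $\hat k$ is smooth, has a negative radial derivative and decays exponentially with all derivatives. For $\hat\nu<1$,
$$\hat k(y)=P(|y|^2)-|y|^{2\hat\nu}Q(|y|^2)$$
with entire $P,Q$ and $c_0:=Q(0)>0$. In this case $|\partial^\alpha\hat k(y)|\lesssim|y|^{2\hat\nu-|\alpha|}$ for $|\alpha|\ge1$.

(F2) If $\psi\in L^1$ is supported in $|z|\le r$, then $|\Lambda^{2s}\psi(z)|\lesssim|z|^{-d-2s}\|\psi\|_{L^1}$ for $|z|\ge2r$ [11, Ch. VI, §4]. If also $r\le1$ and $|\partial^\alpha\psi|\le C_\alpha r^{-|\alpha|}$ for all $\alpha$, then Fourier inversion gives $|\Lambda^{2s}\psi|\lesssim r^{-2s}$ everywhere.

### B. Problem Setting

**Assumption 1.** The input dimension is $d\ge2$. The data come from a centered stationary GP with independent noise of variance $\sigma^2$. Its covariance function satisfies $\mathcal Fk\asymp\langle\omega\rangle^{-2t}$, where $t=\nu+d/2$ and $0<\nu<\hat\nu$.

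This includes Matérn functions of smoothness $\nu$ with any hyperparameters. We write $\kappa=\hat\nu-\nu$. For deterministic inputs, the MSPE of [2] is
$$\mathcal E=k[L]+\sigma^2|h|^2,\qquad\text{where}\quad k[L]\asymp\|L\|_{-t}^2,\quad \hat k[L]\asymp\|L\|_{-s}^2 .\tag{2}$$
The goal is to find the order of
$$W(m)=\sup\{\mathcal E:\ X\text{ has at most }m\text{ inputs},\ x\in\mathbb R^d\}.$$

**Remark 1.** For $\nu\ge\hat\nu$, (1) and (2) give $\mathcal E\lesssim\hat v\le1$, as in [5]. Only a rougher true process is therefore of interest.

### C. Application scenarios

**Identification from recorded inputs:** The function $W$ is the smallest error guarantee that needs no information about the inputs except their number.

**Variance-based control:** A controller may lower its gain where $\hat v$ is small. This is justified for all training sets only if a small $\hat v$ forces a small $\mathcal E$. Remark 2 and Theorem 3 address this implication.

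## III. Worst-case mean square prediction error

The first lemma transfers estimates from noise-free to noisy data. It restates a known identity for determinantal sampling [12].

**Lemma 1.** For a set $S\subseteq\{1,\dots,m\}$ of pairwise distinct inputs, let $L_S,u_S,\hat v_S$ belong to noise-free prediction from these inputs. There are probabilities $\pi_S$ such that
$$L=\sum_S\pi_SL_S,\qquad u=\sum_S\pi_Su_S,\qquad \hat v=\sum_S\pi_S\hat v_S .$$

*Proof.* For any function $g$,
$$L(g)\det\hat K=\det\begin{pmatrix}g(x)&[\hat k(x-x_j)]_j^\top\\ g(X)&\hat K\end{pmatrix}.$$
Expand the right side in the diagonal terms $\sigma^2$. Minors with a repeated input have two equal rows and vanish. The remaining terms are $\sigma^{2(m-|S|)}\det(K_S)L_S(g)$, where $K_S$ is the noise-free Gram matrix. Their coefficients are positive and sum to $\det\hat K$. This proves the first identity, and convolution with $\hat k$ gives the others. ∎

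### A. Lower bounds

Close inputs carry information about derivatives, see for example [13]. We arrange them so that the model considers this information useful while the true process corrupts it. Let
$$F=\hat k(\cdot-e_d)-\hat k(\cdot+e_d).$$
By (F1), $F=0$ and $\partial_dF>0$ on the hyperplane $y_d=0$.

**Lemma 2.** Let $\mu$ be a measure on a finite set $Z$. Let $g\in H^t$ satisfy $g=F$ on $Z$ and $g(\pm e_d)=0$. If every site of $Z$ is measured $\ell\ge\sum_z\mu(\{z\})^2$ times, then at one of the test points $\pm e_d$,
$$\|L\|_{-t}\ge\frac{\mu(F)^2}{2\|g\|_t\,(\hat k[\mu]+\sigma^2)}.$$

*Proof.* The two error functionals satisfy $(L_--L_+)(g)=F(X)^\top\hat K^{-1}F(X)$. Let the vector $p$ distribute each mass of $\mu$ equally over its $\ell$ measurements. By the Cauchy–Schwarz inequality,
$$F(X)^\top\hat K^{-1}F(X)\ge\frac{(p^\top F(X))^2}{p^\top\hat Kp}\ge\frac{\mu(F)^2}{\hat k[\mu]+\sigma^2}.$$
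Finally, $|L_\pm(g)|\le\|L_\pm\|_{-t}\|g\|_t$. ∎

**Lemma 3.** If $\hat\nu>1$, then $W(m)\gtrsim m^{\kappa/\hat\nu}$. If $\hat\nu=1$, then $W(m)\gtrsim m^\kappa/\log^2m$.

*Proof.* Let $n=\lfloor\hat\nu\rfloor+1$, let $\varepsilon$ be small and put $\eta=\varepsilon^{\hat\nu}$. Take the sites $z_0=\eta e_d$ and $z_j=j\varepsilon e_1$ for $1\le j\le n$, and set
$$\mu=\frac1\eta\sum_{j=0}^n(-1)^j\binom nj\delta_{z_j},\qquad g=F(z_0)\chi_\varepsilon(\cdot-z_0).$$
Then $g$ is admissible in Lemma 2, and
$$\mu(F)=F(z_0)/\eta\asymp1,\qquad \|g\|_t\lesssim\eta\varepsilon^{-\nu}=\varepsilon^\kappa .$$
The measure $\eta\mu$ is $\delta_{z_0}-\delta_0$ plus an $n$-th difference. Hence
$$\eta|\mathcal F\mu(\omega)|\lesssim\min\{1,\eta|\omega|\}+\min\{1,\varepsilon|\omega|\}^n .\tag{3}$$
Integrating the square against $\langle\omega\rangle^{-2s}$ gives $\hat k[\mu]\lesssim1$ for $\hat\nu>1$, and $\hat k[\mu]\lesssim\log(1/\varepsilon)$ for $\hat\nu=1$. Lemma 2 needs $O(\eta^{-2})$ measurements, so we can choose $\varepsilon\asymp m^{-1/(2\hat\nu)}$. ∎

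For $\hat\nu<1$, the model regards a single difference quotient as unreliable. We therefore average over a sheet of pairs, with a critical scaling similar to that for perforated domains [14].

**Lemma 4.** Let $\hat\nu<1$. If $s>3/2$, then $W(m)\gtrsim m^\kappa$. If $s=3/2$, then $W(m)\gtrsim m^\kappa/\log^2m$.

*Proof.* Let $Y=\{1/n,2/n,\dots,1\}^{d-1}\times\{0\}$ and $N=n^{d-1}$. Define $\varepsilon$ by $N=\varepsilon^{2\hat\nu-2}$. The condition $s\ge3/2$ means $2-2\hat\nu\le d-1$, so $\varepsilon\le1/n$. Set
$$\mu=\frac1{N\varepsilon}\sum_{y\in Y}(\delta_{y+\varepsilon e_d}-\delta_y),\qquad g=\sum_{y\in Y}F(y+\varepsilon e_d)\,\chi_{\varepsilon/2}(\cdot-y-\varepsilon e_d).$$
For large $n$, the function $g$ is admissible and $\mu(F)\asymp1$. The bumps have disjoint supports, so $\|g\|_j^2\lesssim N\varepsilon^{2+d-2j}$ for integers $j\ge0$. Interpolation gives $\|g\|_t^2\lesssim N\varepsilon^{2-2\nu}=\varepsilon^{2\kappa}$.

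For $y,y'\in Y$ at distance $r$, (F1) yields
$$\hat k(y-y')-\hat k(y-y'+\varepsilon e_d)\lesssim(r^2+\varepsilon^2)^{\hat\nu}-r^{2\hat\nu}\le\min\{\varepsilon^{2\hat\nu},\varepsilon^2r^{2\hat\nu-2}\}.$$
Therefore
$$\hat k[\mu]\lesssim\frac{\varepsilon^{2\hat\nu-2}}N+\frac1{N^2}\sum_{y\ne y'}|y-y'|^{2\hat\nu-2}.$$
This is $O(1)$ for $s>3/2$ and $O(\log n)$ for $s=3/2$. Lemma 2 applies with $\ell=\lceil2\varepsilon^{-2\hat\nu}\rceil$, that is, with $m=2N\ell\asymp\varepsilon^{-2}$. Consecutive values of $n$ give comparable $m$, and $W$ is nondecreasing. ∎

**Remark 2.** Shrinking all sites and test points by a fixed factor changes only the constants in these proofs. Moreover, $\hat v\le2(1-\hat k(x-z))+\sigma^2/\ell$ for every site $z$. The MSPE can thus diverge at the stated rates inside an arbitrarily small ball, while the predicted variance stays below any prescribed positive level.

### B. Regularity of the posterior covariance

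In this subsection, $1/2\le\hat\nu<1$. Put $q=1/\hat\nu\in(1,2]$ and $\theta=q-1$. For $y,z\ne0$, abbreviate
$$a=c_0|y|^{2\hat\nu},\qquad b=c_0|z|^{2\hat\nu},\qquad B(y,z)=a+b-c_0|y-z|^{2\hat\nu}.$$
The kernel $B$ is the covariance of a fractional Brownian field, and
$$B[\mu]=c\int|\mathcal F\mu(\omega)-\mu(1)|^2|\omega|^{-2s}d\omega .$$
Splitting off $\mu(1)\delta_0$ from $\mu$ shows that
$$\mu(g)^2\lesssim\|g\|_s^2\,(1+B)[\mu].\tag{4}$$
Let $\zeta(a)=\int_1^2(1-e^{-\tau a})\,d\tau$ for $q<2$, and $\zeta(a)=a$ for $q=2$. In both cases $\zeta(a)/a$ is smooth and positive on $[0,\infty)$.

**Lemma 5.** There is $c>0$ such that $(a^\theta+b^\theta)B\succeq c\,(y^\top z+\zeta(a)\zeta(b))$.

*Proof.* Let $A=a+b$. Since $|B|\le2\sqrt{ab}\le A$, the binomial series of
$$(A-B)^q=a^q+b^q-2c_0^q\,y^\top z$$
converges absolutely. Solving for its linear term gives
$$qA^\theta B=2c_0^q\,y^\top z+(A^q-a^q-b^q)+\sum_{n\ge2}(-1)^n\binom qnA^{q-n}B^n .$$
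The coefficients of the series are nonnegative because $1<q\le2$. Each $A^{q-n}$ is a mixture of the kernels $e^{-\tau a}e^{-\tau b}$, $\tau\ge0$. By the Schur product theorem, the series is positive semidefinite.

Next, consider the kernels
$$I_p=\int_0^\infty(1-e^{-\tau a})(1-e^{-\tau b})\,\tau^{-1-p}d\tau\succeq0,$$
which also appear in [15]. For $q<2$, the kernel $A^q-a^q-b^q$ is a positive multiple of $I_q$. The Cauchy–Schwarz inequality on $[1,2]$ gives $I_q\succeq c\,\zeta(a)\zeta(b)$. For $q=2$, we have $A^q-a^q-b^q=2ab$. Thus the claim holds with $A^\theta B$ on the left.

Finally, $a^\theta+b^\theta-A^\theta$ is a positive multiple of $I_\theta$ for $\theta<1$ and is zero for $\theta=1$. Hence $(a^\theta+b^\theta)B\succeq A^\theta B$. ∎

We transfer this property to $G_0(y,z)=\hat k(y-z)-\hat k(y)\hat k(z)$, the posterior covariance after one exact measurement at the origin.

**Lemma 6.** There is a function $w(y)\asymp\min\{1,|y|\}^{2\hat\nu-2}$ such that $(w(y)+w(z))\,G_0(y,z)\succeq0$ on $\mathbb R^d\setminus\{0\}$.

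*Proof.* We first treat the covariance function $\tilde k(y)=e^{-a}$. Let $w_0(y)=a^{-\theta}$ and
$$\tilde G(y,z)=\tilde k(y-z)-\tilde k(y)\tilde k(z)=e^{-a-b}B\sum_{n\ge0}\frac{B^n}{(n+1)!}.$$
Put $M=(w_0(y)+w_0(z))\tilde G$. Lemma 5 and the Schur product theorem give
$$M\succeq c\,(w_0\tilde k)(y)\,(w_0\tilde k)(z)\,\big(y^\top z+\zeta(a)\zeta(b)\big)(1+B).$$
By (4), every measure $\mu$ on $\mathbb R^d\setminus\{0\}$ therefore satisfies
$$\Big|\mu\Big(w_0\tilde k\,\big(\zeta(a)g_0+\textstyle\sum_{i=1}^dy_ig_i\big)\Big)\Big|\lesssim M[\mu]^{1/2}\sum_{i=0}^d\|g_i\|_s .\tag{5}$$

We now compare the two covariance functions. By (F1), near the origin $\hat k-\tilde k$ is a smooth function plus a remainder whose derivatives of order $j$ are $O(|y|^{4\hat\nu-j})$. Elsewhere it is smooth and rapidly decaying. Since $4\hat\nu\ge2\hat\nu+1$, a dyadic decomposition gives $|\mathcal F(\hat k-\tilde k)|\lesssim\langle\omega\rangle^{-2s-1}$.

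Set $\mu'=\mu-\mu(\hat k)\delta_0$ and $D=(\hat k-\tilde k)*\mu'$. Then
$$\|D\|_{s+1}^2\lesssim\|\mu'\|_{-s}^2\asymp G_0[\mu].\tag{6}$$
The function $G_0\mu=\hat k*\mu'$ vanishes at the origin, and $\tilde G\mu=\tilde G\mu'$. It follows that
$$G_0\mu=\tilde G\mu+D-D(0)\tilde k .$$

The local part of the correction is $\chi(D-D(0)\tilde k)=\tilde k\,(\zeta(a)g_0+\sum_iy_ig_i)$, where
$$g_0=D(0)\,\chi\,\frac{e^a-1}{\zeta(a)},\qquad g_i=\chi e^a\int_0^1(\partial_iD)(\tau y)\,d\tau .$$
These functions satisfy $\|g_i\|_s\lesssim\|D\|_{s+1}$, for the following reasons. The space $H^s$ is an algebra, and smooth functions of $a\in H^s_{\rm loc}$ belong to $H^s_{\rm loc}$. Also $\|\chi f(\tau\cdot)\|_s\lesssim\|f\|_s$ uniformly in $0<\tau\le1$. Indeed, the part of $f(\tau\cdot)$ with frequencies $|\omega|\le1$ has all derivatives bounded by $\|\mathcal Ff\|_{L^1}$, and the other part has norm $O(\tau^{\hat\nu}\|f\|_s)$.

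The remaining part $g_\infty=(1-\chi)w_0(D-D(0)\tilde k)$ vanishes at the origin and has $\|g_\infty\|_s\lesssim\|D\|_s$. Thus $|\mu(g_\infty)|=|\mu'(g_\infty)|\lesssim G_0[\mu]$. Together with (5) and (6),
$$2\mu(w_0G_0\mu)\ge M[\mu]-C\sqrt{M[\mu]\,G_0[\mu]}-C\,G_0[\mu]\ge-C'G_0[\mu].$$
The function $w=w_0+C'$ has the required properties. ∎

**Theorem 1.** Let $1/2\le\hat\nu<1$. There is a constant $C$, depending only on $d$ and $\hat\nu$, such that
$$|u(y)-u(z)|\le C|y-z|\qquad(y,z\in\mathbb R^d)$$
for every training set, test point and noise level.

*Proof.* By Lemma 1, it suffices to treat exact measurements on a finite set $X$. The empty set is covered by (F1). Let $G$ be the posterior covariance, so that $u=G(x,\cdot)$.

*Decay towards the data.* Let $x,y\notin X$, and place the origin at a point of $X$ nearest to $y$. Let $\mu_x,\mu_y$ be the error functionals of $x,y$ with their atoms at the origin removed. Then $G_0\mu_x=G(x,\cdot)$, which vanishes on $X$, and likewise for $y$. Hence
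$$\iint(w(z)+w(z'))\,G_0(z,z')\,d\mu_x(z)\,d\mu_y(z')=(w(x)+w(y))\,G(x,y).$$
By Lemma 6, the Cauchy–Schwarz inequality applies to this form and gives
$$|G(x,y)|\le2\sqrt{w(x)G(x,x)}\,\sqrt{G(y,y)/w(y)} .$$
We have $G(z,z)\le G_0(z,z)\lesssim\min\{1,|z|\}^{2\hat\nu}$. The first root is bounded because $\hat\nu\ge1/2$, and the second is $O(\min\{1,|y|\})$. Thus
$$|u(y)|\lesssim\min\{1,\operatorname{dist}(y,X)\}.\tag{7}$$
This is trivial if $x$ or $y$ lies in $X$.

*Gradient bound.* Now place the origin at any point outside $X\cup\{x\}$, and let $r=\min\{1,\operatorname{dist}(0,X)\}$. With $\psi=(1-\chi_r)\partial_i\hat k$,
$$-\partial_iu(0)=L(\partial_i\hat k)=\chi_r(x)\,\partial_i\hat k(x)+c\int u\,\Lambda^{2s}\psi .$$
The first term is bounded by (F1).

The function $\psi$ is a sum of bumps of radius $2^jr\le1$ and height $O((2^jr)^{2\hat\nu-1})$, plus a Schwartz function with uniformly bounded seminorms. By (F2), $|\Lambda^{2s}\psi|\lesssim r^{-d-1}$. For $|z|\ge2r$, we have $\Lambda^{2s}\psi=-\Lambda^{2s}(\chi_r\partial_i\hat k)$, which is $O(r^{2s-1}|z|^{-d-2s})$ by (F2). Since (7) gives $|u(z)|\lesssim r+|z|$,
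$$\int|u\,\Lambda^{2s}\psi|\lesssim\int(r+|z|)\,r^{-d-1}(1+|z|/r)^{-d-2s}dz\lesssim1 .$$
So the continuous function $u$ has a uniformly bounded gradient outside a finite set. ∎

### C. Order of growth

By (1), the weights are samples of $u$. Theorem 1 therefore keeps large weights of opposite sign apart, which leads to the following estimate.

**Lemma 7.** For all $R\ge1$,
$$\int_{|\omega|\le R}|\mathcal FL|^2d\omega\lesssim m^{\min\{1,\hat\nu\}}R^d\qquad\text{if }\hat\nu\ge1/2 .$$
The bound $mR^d$ holds for every $\hat\nu>0$.

*Proof.* By (1), $|\mathcal FL|\le1+\sqrt m\,|h|\lesssim\sqrt m$. This proves the second claim and the case $\hat\nu\ge1$.

Let $1/2\le\hat\nu<1$ and $\lambda=\sum_jh_j\delta_{x_j}$. Choose a smooth, nonnegative, radially nonincreasing function $\rho\ne0$ with support in the open unit ball and $\mathcal F\rho\ge0$. The self-convolution of a radially nonincreasing bump is an example. Note that $\mathcal F\rho\gtrsim1$ on the unit ball. Put $\rho_r=\rho(\cdot/r)$ for $r\le1$.

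We have $L*\rho_r=c\,u*\Lambda^{2s}\rho_r$ and $\int\Lambda^{2s}\rho_r=\int\rho_r$. Theorem 1 and (F2) give
$$|\lambda*\rho_r|\le\rho(0)+|L*\rho_r|\lesssim1+\int|z|\,|\Lambda^{2s}\rho_r(z)|\,dz\lesssim r^{1-2\hat\nu}.\tag{8}$$

Let $h_j\ne0$ and $r_j=c|h_j|$. For a small constant $c$, (1) and Theorem 1 show that $r_j\le1$ and that $u$ has one sign within distance $r_j$ of $x_j$. All weights in this ball have the same sign. Hence $|\lambda*\rho_r(x_j)|\le|\lambda*\rho_{r_j}(x_j)|$ for $r\le r_j$. With (8), we obtain
$$|\lambda*\rho_r(x_j)|\lesssim|h_j|^{1-2\hat\nu}\qquad\text{for all }r\le1 .$$
Taking $r=1/R$ and using Hölder's inequality,
$$R^{-d}\int_{|\omega|\le R}|\mathcal F\lambda|^2\lesssim\sum_jh_j\,(\lambda*\rho_r)(x_j)\lesssim\sum_j|h_j|^{2-2\hat\nu}\le m^{\hat\nu}|h|^{2-2\hat\nu}\lesssim m^{\hat\nu}.$$
The claim follows from $|\mathcal FL|\le1+|\mathcal F\lambda|$. ∎

**Theorem 2.** Under Assumption 1, let $\hat\nu\ge1/2$ and $m\ge2$. Then
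$$W(m)\asymp m^{(\hat\nu-\nu)/\max\{1,\hat\nu\}},$$
except that for $\hat\nu=1$ and for $(d,\hat\nu)=(2,1/2)$ the lower bound is divided by $\log^2m$. For $\hat\nu<1/2$ and $d\ge3$, we have $m^\kappa\lesssim W(m)\lesssim m^{\kappa/\hat\nu}$.

*Proof.* The lower bounds are Lemmas 3 and 4. Write the bound of Lemma 7 as $\Theta R^d$. Use (1) for frequencies up to $R$, and Lemma 7 on the dyadic shells beyond $R$. This gives
$$\|L\|_{-t}^2\lesssim R^{2\kappa}+\Theta R^{-2\nu}.$$
The choice $R=\Theta^{1/(2\hat\nu)}$ and (2) yield $\mathcal E\lesssim\Theta^{\kappa/\hat\nu}$. ∎

**Corollary 1.** If the model uses a squared exponential or rational quadratic covariance function instead, then $W(m)=m^{1-o(1)}$ for every $\nu>0$ and $d\ge2$.

*Proof.* Equation (1) and Lemma 2 remain valid, and (1) gives $\mathcal E\lesssim m$. Repeat the construction of Lemma 3 with any integer $n>\nu$ and $\eta=\varepsilon^n$. All spectral moments of the model are finite, so (3) gives $\hat k[\mu]\lesssim1$. Thus $W(m)\gtrsim m^{1-\nu/n}$ for every such $n$. ∎

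### D. Rough models in the plane

The remaining case is $d=2$ and $\hat\nu<1/2$, that is, $1<s<3/2$. Fix $\gamma>0$ with $s-\gamma>1$ and $\beta:=s+\gamma-1<1/2$.

**Lemma 8.** Let $f_0\in H^{s-\gamma}(\mathbb R^2)$, and let $f_1\in L^2(\mathbb R^2)$ have its spectrum in the unit ball. Suppose that both are real and agree on a finite set $X$. Then there is a function $g$ with $g=f_1$ on $X$ and
$$\|g\|_{s+\gamma}^2\lesssim\|f_0\|_{s-\gamma}^2+E,\qquad E=\int|\omega|^{2s+2\gamma}|\mathcal Ff_1|^2d\omega .$$

*Proof.* We start with an argument between consecutive zeros, in the spirit of [16]. Let
$$[\phi]_I^2=\iint_{I\times I}|\phi(y)-\phi(z)|^2|y-z|^{-1-2\beta}\,dy\,dz .$$
For $0<\beta<1/2$, the fractional Hardy inequality [17, §1.4.4] and scaling give, on every bounded interval $I$,
$$\int_I\phi^2\operatorname{dist}(\cdot,\partial I)^{-2\beta}\lesssim[\phi]_I^2+|I|^{-2\beta}\int_I\phi^2 .$$
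If $\phi$ has mean zero on $I$, the last term is at most $[\phi]_I^2$. For $\phi\in L^2$ on a half-line, it disappears in the limit $|I|\to\infty$.

Apply this to $\phi=\partial_if_1$ on each line in direction $e_i$ that contains a zero of $f_1$, with $I$ running over the components of $\{f_1\ne0\}$. On bounded components $\phi$ has mean zero, and it vanishes almost everywhere on the zero set. Let $Z_i$ consist of all $z$ such that $f_1$ has a zero on $z+[-1,1]e_i$. Summation over the components and Plancherel's theorem give
$$\int_{Z_i}|\partial_if_1|^2\lesssim E .\tag{9}$$

Take a smooth partition of unity $(\psi_J)$, made of integer translates of one function, for the squares $J=l+(-1,1)^2$, $l\in\mathbb Z^2$. Define $g=f_1\sum_{J\cap X\ne\emptyset}\psi_J$, so that $g=f_1$ on $X$. Let $J^*=l+(-3,3)^2$ and
$$b_J=\sup_J|f_0|+\sup_{J^*}|\nabla^2f_1| .$$
The local Sobolev embedding and the band limit give $\sum_Jb_J^2\lesssim\|f_0\|_{s-\gamma}^2+E$. Choose $y_J\in J\cap X$ in each square that meets $X$, and put $T_J=|\nabla f_1(y_J)|$. Since $|f_1(y_J)|\le b_J$, Taylor's formula gives
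$$\|g\|_{s+\gamma}^2\le\|g\|_2^2\lesssim\sum_{J\cap X\ne\emptyset}(b_J+T_J)^2 .$$

Only squares with $T_J>20b_J$ need further attention. For such a square, choose $i$ with $|\partial_if_1(y_J)|\ge T_J/\sqrt2$. If $|z-y_J|\le1/4$, then $|\partial_if_1(z)|\ge T_J/2$ and
$$|f_1(z\pm e_i)\mp\partial_if_1(y_J)|\le T_J/4+b_J<T_J/\sqrt2 .$$
So $f_1$ changes sign between $z-e_i$ and $z+e_i$, and $z\in Z_i$. Hence $T_J^2\lesssim\int_{J^*\cap Z_i}|\partial_if_1|^2$. The squares $J^*$ have bounded overlap, so (9) completes the proof. ∎

The next result is a small gain of regularity, comparable to Meyers' estimate for elliptic equations [18].

**Theorem 3.** Under Assumption 1, let $d=2$ and $\hat\nu<1/2$. There is $\kappa_0>0$, depending only on $\hat\nu$, such that $\hat\nu-\nu\le\kappa_0$ implies
$$\mathcal E\le C\,\hat v^{\,\nu/\hat\nu}$$
for every training set, test point and noise level. In particular, $W$ is bounded.

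*Proof.* Consider first exact measurements on $X$, and let $\kappa\le\gamma/2$. The function $U=\Lambda^{-2s}L$ is a multiple of $u$ and vanishes on $X$. Let $\mu$ be any measure on $X$. For $R\ge1$, let $U_R$ be the part of $U$ with frequencies $\langle\omega\rangle\le R$. Define
$$\phi_R=\min\{\langle\omega\rangle/R,\ R/\langle\omega\rangle\}^{2\gamma},\qquad N_R(\mu)^2=\int\phi_R\,\langle\omega\rangle^{-2s}|\mathcal F\mu|^2d\omega .$$

Apply Lemma 8 to $f_1=U_R(\cdot/R)$ and $f_0=(U_R-U)(\cdot/R)$ on the set $RX$. A change of variables shows that $\|g\|_{s+\gamma}\lesssim R^{1-s}N_R(L)$. Let $\mu_R$ be the image of $\mu$ under $y\mapsto Ry$. Since $\langle\omega/R\rangle\ge\max\{1,\langle\omega\rangle/R\}$, we have $\|\mu_R\|_{-s-\gamma}\lesssim R^{s-1}N_R(\mu)$. Consequently,
$$|\mu(U_R)|=|\mu_R(g)|\lesssim N_R(L)\,N_R(\mu).$$

We now use $\mu(U)=0$ and the relations
$$\langle\omega\rangle^{2\kappa}=1+2\kappa\int_1^{\langle\omega\rangle}R^{2\kappa-1}dR,\qquad\int_1^\infty\phi_R\,R^{2\kappa-1}dR\le\frac2\gamma\langle\omega\rangle^{2\kappa}.$$
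Fubini's theorem and the Cauchy–Schwarz inequality give
$$|\mu(\Lambda^{-2t}L)|=2\kappa\Big|\int_1^\infty\mu(U_R)R^{2\kappa-1}dR\Big|\le C_0\,\kappa\,\|L\|_{-t}\|\mu\|_{-t},\tag{10}$$
where $C_0$ does not depend on $\kappa$. Set $\kappa_0=\min\{\gamma/2,1/(2C_0)\}$.

Let $r=\min\{1,\operatorname{dist}(x,X)\}$. If $r=0$, then $L=0$. Otherwise, let $L^*=\delta_x-\delta_z$ for a nearest input $z$, or $L^*=\delta_x$ if $r=1$. Then $\|L^*\|_{-t}\lesssim r^\nu$. Inequality (10) with $\mu=L-L^*$ yields
$$\|L\|_{-t}^2\le\|L\|_{-t}\|L^*\|_{-t}+\tfrac12\|L\|_{-t}\big(\|L\|_{-t}+\|L^*\|_{-t}\big),$$
so $\|L\|_{-t}\le3\|L^*\|_{-t}\lesssim r^\nu$. On the other hand, $1=L(\chi_r(\cdot-x))\lesssim\hat v^{1/2}r^{-\hat\nu}$. Hence $\|L\|_{-t}^2\lesssim\hat v^{\nu/\hat\nu}$.

With noise, Lemma 1 and Jensen's inequality give
$$\|L\|_{-t}^2\le\sum_S\pi_S\|L_S\|_{-t}^2\lesssim\sum_S\pi_S\hat v_S^{\nu/\hat\nu}\le\hat v^{\nu/\hat\nu}.$$
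The noise term in (2) is at most $\hat v\le\hat v^{\nu/\hat\nu}$. ∎

**Corollary 2.** Consider a Matérn model with $d\ge2$. There is a rougher Matérn process for which the MSPE is bounded over all training sets if and only if $d=2$ and $\hat\nu<1/2$.

*Proof.* Combine Theorems 2 and 3. ∎

## IV. Example

We evaluate the results for the stationary covariance functions considered in [2]. Table I follows from Remark 1, Theorem 2 and Corollary 1. No simulation is involved.

**Table I.** Order of $W(m)$ for any $d\ge2$.

| Model | True $\nu=1/2$ | True $\nu=3/2$ | True $\nu=5/2$ |
|---|---|---|---|
| Matérn $1/2$ | $1$ | $1$ | $1$ |
| Matérn $3/2$ | $m^{2/3}$ | $1$ | $1$ |
| Matérn $5/2$ | $m^{4/5}$ | $m^{2/5}$ | $1$ |
| Squared exponential, rational quadratic | $m^{1-o(1)}$ | $m^{1-o(1)}$ | $m^{1-o(1)}$ |

The entry $m^{2/3}$ is attained with only three sites,
$$(0,\varepsilon^{3/2}),\qquad(\varepsilon,0),\qquad(2\varepsilon,0),\qquad\varepsilon\asymp m^{-1/3}.$$
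The model reads their second difference, divided by $\varepsilon^{3/2}$, as a measurement of the vertical slope with bounded error variance. Under the true process, this quantity has variance of order $\varepsilon^{-2}$. Ignoring the data and predicting zero would give the bounded error $k(0)$.

On these data, the proof of Lemma 2 also gives $\sum_j|h_j|\gtrsim\sqrt m$, because $|g|\lesssim m^{-1/2}$. The bound of [2, Theorem 1] contains the sum of all positive products $h_ih_j$, weighted by covariances that are bounded below here. It is therefore at least of order $m$, which exceeds the true worst case by the factor $m^{1/3}$.

## Conclusion

For Matérn models with $d\ge2$ and $\hat\nu\ge1/2$, any overestimation of the smoothness lets the MSPE grow polynomially in the number of measurements. The sharp exponent is $(\hat\nu-\nu)/\max\{1,\hat\nu\}$. Only planar models with $\hat\nu<1/2$ have a tolerance that is independent of the inputs, and within it a power of the predicted variance bounds the error. The results concern fixed hyperparameters and deterministic inputs. The logarithms in the two borderline cases, the exact growth for $\hat\nu<1/2$ and the largest admissible $\kappa_0$ remain undetermined.

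## References

[1] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[2] T. Beckers, J. Umlauft, and S. Hirche, "Mean square prediction error of misspecified Gaussian process models," arXiv:1811.06642, 2018.

[3] A. Capone, A. Lederer, and S. Hirche, "Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications," in *Proc. ICML*, 2022.

[4] C. Fiedler, C. W. Scherer, and S. Trimpe, "Practical and rigorous uncertainty bounds for Gaussian process regression," in *Proc. AAAI*, 2021.

[5] W. Wang, R. Tuo, and C. F. J. Wu, "On prediction properties of kriging: Uniform error bounds and robustness," *J. Amer. Statist. Assoc.*, vol. 115, 2020.

[6] F. J. Narcowich, J. D. Ward, and H. Wendland, "Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions," *Constr. Approx.*, vol. 24, 2006.

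[7] R. Tuo and W. Wang, "Kriging prediction with isotropic Matérn correlations: Robustness and experimental designs," *J. Mach. Learn. Res.*, vol. 21, 2020.

[8] G. Wynne, F.-X. Briol, and M. Girolami, "Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness," *J. Mach. Learn. Res.*, vol. 22, 2021.

[9] W. Wang and B.-Y. Jing, "Convergence of Gaussian process regression: Optimality, robustness, and relationship with kernel ridge regression," arXiv:2104.09778, 2021.

[10] S. Mayboroda and V. Maz'ya, "Regularity of solutions to the polyharmonic equation in general domains," *Invent. Math.*, vol. 196, 2014.

[11] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[12] M. Mutný, M. Dereziński, and A. Krause, "Convergence analysis of block coordinate algorithms with determinantal sampling," in *Proc. AISTATS*, 2020.

[13] M. L. Stein, "When does the screening effect hold?" *Ann. Statist.*, vol. 39, 2011.

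[14] D. Cioranescu and F. Murat, "A strange term coming from nowhere," in *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 1997.

[15] P. Lei and D. Nualart, "A decomposition of the bifractional Brownian motion and some applications," *Statist. Probab. Lett.*, vol. 79, 2009.

[16] G. Bourdaud and Y. Meyer, "Fonctions qui opèrent sur les espaces de Sobolev," *J. Funct. Anal.*, vol. 97, 1991.

[17] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[18] N. G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 17, 1963.
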